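\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\T}{\mathsf{T}}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\w}{\omega}
\newcommand{\W}{\Omega}
\newcommand{\lam}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newtheorem{prop}{Proposition}

\title{\LARGE \bf
Angular Velocity Observer with a Controller-Independent Separation Property for Almost Global Attitude Tracking on $\SO$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper considers attitude tracking for a rigid body of known inertia, when the attitude and the control moment are available but the angular velocity is not. A continuous, time-invariant observer is constructed whose estimate becomes exact in finite time from every initial estimate. It has a separation property with every locally Lipschitz state-feedback controller, provided that the full-state loop has no finite escape time and the controller state does not escape under bounded inputs. The combined system has no finite escape time and inherits almost global convergence, without retuning and without growth or hyperbolicity conditions. The observer is locally H\"older continuous with every exponent below one, and no finite-dimensional locally Lipschitz observer has this property for the same class of controllers. In addition, the smooth observer and proportional-derivative controller of Wu and Lee are shown to be almost globally stable for every inertia matrix, all positive scalar gains, and all commands with bounded angular velocity.
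\end{abstract}

\section{Introduction}

Attitude controllers for spacecraft, aerial vehicles and robots are usually designed with both the attitude and the angular velocity in the loop. When a gyroscope is absent or has failed, it is desirable to keep the existing controller and to supply it with an estimated angular velocity. For linear systems, this is justified by the separation principle. For attitude dynamics there are two obstacles. First, a small estimation error may cause a finite escape time in a nonlinear loop~\cite{Freeman}. Second, continuous stabilizing attitude controllers converge at best from almost all initial states, and the transient of the observer might steer a set of positive measure into their exceptional set~\cite{Welde}.

Many angular velocity observers have followed the one of Salcudean~\cite{Sal}. In terms of quaternions, separation with a proportional-derivative (PD) controller is shown for a switching observer in~\cite{Chu} and for a smooth observer in~\cite{Akella}. Wu and Lee~\cite{WuLee} construct a smooth observer on $\SO$ and prove local exponential stability of its combination with a PD controller. Their result requires the ratio of the extreme principal moments of inertia to be below a number less than three, and they leave the removal of this condition open. Global exponential stability is obtained with hybrid switching, for an observer along bounded motions in~\cite{Berkane16} and for an output-feedback tracking scheme in~\cite{Berkane18}. A globally convergent observer for bounded motions, whose attitude state is not confined to $\SO$, is given in~\cite{Ferrante}. Finite-time observers are combined with bounded controllers in~\cite{Gui}. There are also velocity-free controllers that use no observer~\cite{Tayebi,Wang}.

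The separation results among these concern particular families of controllers. General tools have other restrictions. High-gain separation~\cite{Atassi} requires a globally bounded feedback and a gain adapted to the controller and to a compact set of initial states. The almost global cascade theorem of~\cite{Welde} concerns time-invariant cascades with bounded trajectories and a chain recurrent set consisting of hyperbolic equilibria. It is well known that a finite-time or dead-beat observer~\cite{Karafyllis} restores the full-state loop once it has converged. This alone removes neither obstacle, as the solution has to exist until then and has to arrive outside of the exceptional set.

This paper removes both obstacles with a single observer, which uses the attitude, the control moment and the inertia, and no model of the controller. The contributions are as follows.
\begin{itemize}
\item[(i)] Separation is proved for all \textit{admissible} controllers. These are the locally Lipschitz, possibly dynamic and time-varying controllers whose full-state loop is forward complete and whose own state does not escape under bounded inputs. Forward completeness and almost global convergence are preserved. Under uniform bounds near the command, so is the exponential rate (Proposition~\ref{prop:sep}).
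\item[(ii)] The question of~\cite{WuLee} is answered without changing their design. For commands with bounded angular velocity, the inertia condition is unnecessary and the region of attraction has full measure (Proposition~\ref{prop:smooth}).
\item[(iii)] No finite-dimensional locally Lipschitz observer achieves (i) for all admissible controllers (Proposition~\ref{prop:lip}).
\end{itemize}
To the author's knowledge, almost global separation has not previously been shown for such a class of attitude controllers.

Several ingredients are borrowed. Estimating the angular momentum in the inertial frame follows~\cite{Sal,WuLee}, and releasing the attitude estimate from $\SO$ follows~\cite{Martin,Ferrante}. Dynamic observer gains appear in~\cite{Praly}, and non-Lipschitz terms are the standard means to finite-time convergence~\cite{Bhat,Gui}. The new elements are a gain law that bounds the impulse applied before convergence, and a sensitivity estimate showing that preimages of null sets under the non-Lipschitz transient are null.

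Section~\ref{sec:dyn} gives the model, Section~\ref{sec:obs} the observer, and Section~\ref{sec:track} the separation results. Analytical examples follow in Section~\ref{sec:ex}.

\section{Rigid Body Attitude Dynamics}\label{sec:dyn}

Let $R\in\SO$ be the attitude of a fully actuated rigid body. Let $\w$ and $\tau$ be its angular velocity and control moment in the inertial frame, and let $\W=R^\T\w$. The body-fixed inertia matrix $J_0$ is symmetric and positive definite, with extreme eigenvalues $\lam_m\le\lam_M$. With $J=RJ_0R^\T$, $M=J^{-1}$ and the angular momentum $p=J\w$, the equations of motion are
\begin{equation}
\dot p=\tau,\qquad \dot R=\hat\w R=R\hat\W, \label{eq:eom}
\end{equation}
where $\hat xy=x^\wedge y=x\times y$. The inverse of the hat map is written $\vee$.

For $A,B\in\Re^{3\times3}$, let $\langle A,B\rangle=\frac12\tr[A^\T B]$, $|A|=\langle A,A\rangle^{1/2}$ and $\psi(A)=\frac12(A-A^\T)^\vee$. Then $|\hat x|=|x|$, and
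\begin{equation}
\langle A,\hat x\rangle=\psi(A)\cdot x,\quad \langle A,\hat xA\rangle=0,\quad |\hat xA|\le|x||A|. \label{eq:hat}
\end{equation}
A subset of a manifold is \textit{null} if it has zero Lebesgue measure in every chart. The letter $C$ denotes a positive constant that may change from line to line.

\section{Angular Velocity Observer}\label{sec:obs}

This section presents an observer that converges within a bounded time and within a bounded control impulse, whatever control moment is applied.

\subsection{Estimate Error Variables}

Fix gains $k_E,k_v,\gamma>0$ and $L_0\ge1$. The observer state is $(\bar R,\bar p,L)\in\Re^{3\times3}\times\Re^3\times[L_0,\infty)$. The estimated angular velocity is $\bar\w=M\bar p$, or $\bar\W=R^\T\bar\w$ in the body-fixed frame. The error variables are
\begin{equation*}
Y=L(R\bar R^\T-I),\qquad e=p-\bar p,
\end{equation*}
of which $Y$ is available to the observer. For $r>0$ and $j=1,2$, define
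\begin{equation*}
\ell(r)=\big(1+\tfrac14\ln(1+\tfrac1r)\big)^2,\qquad \phi_j(Y)=\ell(|Y|)^jY,
\end{equation*}
with $\phi_j(0)=0$. The maps $\phi_j$ are smooth away from zero, and locally H\"older continuous with every exponent below one. The function $\ell>1$ is decreasing, and
\begin{gather}
\theta(r):=-\frac{r}{\ell(r)}\frac{d\ell}{dr}=\frac{1}{2(1+r)\sqrt{\ell(r)}}<\frac12, \label{eq:theta}\\
\big|\sqrt{\ell(r_1)}-\sqrt{\ell(r_2)}\big|\le\tfrac14|\ln(r_1/r_2)|. \label{eq:slow}
\end{gather}
By \eqref{eq:theta}, both $r\ell(r)$ and $r\ell(r)^2$ are increasing. The size of the estimation error is measured by the $C^1$ function
\begin{equation*}
\U=|e|^2+2k_E\int_0^{|Y|}r\ell(r)^2\,dr.
\end{equation*}

\subsection{Observer Design}

The observer is
\begin{align}
\dot{\bar p}&=\tau+k_ELM\psi(\phi_2(Y)), \label{eq:ob1}\\
\dot{\bar R}&=\bar R\,\bar\W^\wedge-k_v\phi_1(Y)^\T R+(\dot L/L)(R-\bar R), \label{eq:ob2}\\
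\dot L&=L_0-L+|\gamma\tau|^4. \label{eq:ob3}
\end{align}
The gain $L$ accelerates the observer when the control moment is large, and it is bounded whenever $\tau$ is. The last term of \eqref{eq:ob2} prevents this acceleration from causing a peak in the error. In this section, $\tau$ is any measurable, locally bounded signal on an interval $[t_0,t_+)$ with $t_+\le\infty$.

\begin{prop}\label{prop:err}
Along every solution of \eqref{eq:eom} and \eqref{eq:ob1}--\eqref{eq:ob3}:
\begin{itemize}
\item[(i)] $|e|^2+k_E|\phi_1(Y)|^2\le\U\le|e|^2+2k_E|\phi_1(Y)|^2$,
\item[(ii)] $\dot Y=L(Me)^\wedge+(Me)^\wedge Y-k_vL\phi_1(Y)$,
\item[(iii)] $\dot e=-k_ELM\psi(\phi_2(Y))$,
\item[(iv)] $\dot\U=-2k_Ek_vL\langle\phi_1(Y),\phi_2(Y)\rangle\le0$.
\end{itemize}
\end{prop}

\begin{proof}
For $0<r\le|Y|$ we have $r\ell(|Y|)^2\le r\ell(r)^2\le|Y|\ell(|Y|)^2$, and integration gives (i). Since $R\bar\W^\wedge=\bar\w^\wedge R$ and $\w-\bar\w=Me$,
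\begin{equation*}
\frac{d}{dt}(R\bar R^\T)=(Me)^\wedge R\bar R^\T-k_v\phi_1(Y)-\frac{\dot L}{L^2}Y,
\end{equation*}
which gives (ii). Subtracting \eqref{eq:ob1} from $\dot p=\tau$ gives (iii). Finally, $\dot\U=2e\cdot\dot e+2k_E\langle\phi_2(Y),\dot Y\rangle$, and (iv) follows from \eqref{eq:hat} and the symmetry of $M$.
\end{proof}

In particular, $\U$ remains zero once it has vanished. The next result bounds both the time and the impulse that can be spent before this happens.

\begin{prop}\label{prop:obs}
For each $\rho_0>0$ there is a constant $S$, depending only on $\rho_0,J_0,k_E,k_v$, with the following property. If $\U(t_0)\le\rho_0^2$ and $\U(t)>0$, then
\begin{equation}
t-t_0\le\frac{S}{L_0},\qquad \int_{t_0}^t|\tau|\,dt'\le\frac{2S+1}{\gamma}. \label{eq:budget}
\end{equation}
\end{prop}

\begin{proof}
Constants in this proof depend only on $\rho_0,J_0,k_E,k_v$. On the interval where $\U>0$, define
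\begin{equation*}
\rho=\sqrt\U,\quad g=\ell(\rho),\quad Z=\frac{gY}{\rho},\quad v=\frac e\rho,\quad q=\frac{\ell(|Y|)}{g}.
\end{equation*}
Products $q^jZ$ are taken to be zero at $Z=0$. Let a prime denote the derivative with respect to $\sigma=\int_{t_0}^tLg\,dt'$, and let $\mu=\lam_m/(2\lam_M)\le\frac12$.

By Proposition~\ref{prop:err}(i), $|v|\le1$ and $|Y|\le|\phi_1(Y)|\le C\rho$. Then \eqref{eq:slow} gives $g\le C\ell(|Y|)$, so that $q\ge1/C$ and $|Z|\le C$. Since $|Y|/\rho=|Z|/g$, it also gives
\begin{equation*}
|\sqrt q-1|\le\frac{\ln g+|\ln|Z||}{4\sqrt g}\le g^{-1/4}\big(1+|\ln|Z||\big).
\end{equation*}
For bounded $Z$, each power of $1+|\ln|Z||$ is at most $C|Z|^{-\mu}$. Therefore
\begin{equation}
|q^j-1|\le Cg^{-1/4}|Z|^{-\mu},\qquad j=1,2,3. \label{eq:q}
\end{equation}
For later use, note that \eqref{eq:q} holds with any nonzero matrix in place of $Y$ and with $\rho,g$ unchanged, as long as the corresponding $Z$ is bounded by a constant.

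Let $b=-\rho'/\rho$. From Proposition~\ref{prop:err},
\begin{align*}
b&=k_Ek_vq^3|Z|^2,\qquad g'/g=\theta(\rho)b,\\
Z'&=(Mv)^\wedge+\frac{\rho}{Lg}(Mv)^\wedge Z-k_vqZ+(1+\theta(\rho))bZ,\\
v'&=-k_Eq^2M\psi(Z)+bv,
\end{align*}
and $0\le1-|v|^2\le2k_Eq^2|Z|^2$. With \eqref{eq:q}, these yield $|Z|^2/C\le b\le C|Z|$ and
\begin{equation}
|Z'-(Mv)^\wedge|+|v'|+(1-|v|^2)\le C|Z|^{1/2}. \label{eq:near}
\end{equation}
Thus $Z'\ne0$ wherever $Z=0$, and the zeros of $Z$ are isolated.

Consider $h=|Z|^{-\mu}\langle Z,\hat v\rangle$, which is bounded, and continuous when extended by zero. For $Z\ne0$,
\begin{equation*}
|Z|^\mu h'=\langle Z',\hat v\rangle+\langle Z,\hat v'\rangle-\mu\frac{\langle Z,Z'\rangle\langle Z,\hat v\rangle}{|Z|^2}.
\end{equation*}
By \eqref{eq:near} and the choice of $\mu$,
\begin{equation*}
h'\ge|Z|^{-\mu}\Big(\frac1{\lam_M}-\frac{\mu}{\lam_m}-C|Z|^{1/2}\Big)\ge\frac{|Z|^{-\mu}}{4\lam_M}-Cb.
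\end{equation*}
The last inequality is immediate for small $|Z|$, and otherwise it follows from $b\ge|Z|^2/C$. Integrating between the zeros of $Z$, we obtain for $\sigma_1\le\sigma_2$
\begin{align}
\int_{\sigma_1}^{\sigma_2}|Z|^{-\mu}d\sigma&\le C\Big(1+\ln\frac{\rho(\sigma_1)}{\rho(\sigma_2)}\Big) \label{eq:avg0}\\
&\le C(1+\sigma_2-\sigma_1). \label{eq:avg}
\end{align}

As $Z$ is bounded, \eqref{eq:avg0} implies
\begin{equation*}
1+\sigma\le C(1+\ln(\rho_0/\rho))\le C\sqrt g.
\end{equation*}
Hence
\begin{equation*}
\int_{t_0}^tL\,dt'=\int_0^{\sigma(t)}\frac{d\sigma}{g}\le C\int_0^\infty\frac{d\sigma}{(1+\sigma)^2}=:S,
\end{equation*}
and the first part of \eqref{eq:budget} follows from $L\ge L_0$. Next, considering the cases $\gamma|\tau|\le L$ and $\gamma|\tau|>L$, and then using \eqref{eq:ob3},
\begin{equation*}
\gamma|\tau|\le L+|\gamma\tau|^4/L^3\le2L+\dot L/L^3.
\end{equation*}
The integral of $\dot L/L^3$ is at most $\frac12$, which proves the second part.
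\end{proof}

No bound on the angular velocity or on the inertia ratio has been used, and there is no exceptional initial estimate. This is possible because $\bar R$ may leave $\SO$ during the transient.

\section{Attitude Tracking without Angular Velocity Measurements}\label{sec:track}

\subsection{Attitude Tracking Controls}

Consider a full-state controller
\begin{equation}
\dot\eta=\kappa_1(t,\eta,R,\w),\qquad \tau=\kappa_2(t,\eta,R,\w), \label{eq:ctrl}
\end{equation}
for $t\ge0$, with an internal state $\eta\in\Re^m$ that may be absent. Equations \eqref{eq:eom} and \eqref{eq:ctrl} form the \textit{full-state loop}, whose state is $x=(R,\w,\eta)$. The controller is called \textit{admissible} if:
\begin{itemize}
\item[(A1)] $\kappa_1,\kappa_2$ are continuous, and locally Lipschitz in $(\eta,R,\w)$ uniformly on bounded time intervals;
\item[(A2)] all solutions of the full-state loop exist for all future time;
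\item[(A3)] when \eqref{eq:ctrl} is driven by continuous signals $R,\w$ that are bounded on a bounded time interval, $\eta$ is bounded on that interval.
\end{itemize}
Condition (A3) is void for static controllers, and it holds if $\kappa_1$ grows at most linearly in $\eta$. The growth of $\kappa_2$ is unrestricted.

An \textit{asymptotic objective} is a property of a trajectory $x(\cdot)$ that depends only on its values at large times. The main example is convergence of the tracking errors to zero. The full-state loop achieves it \textit{almost globally} if, for each initial time $t$, the set $N_t$ of initial states from which it fails is null.

A standard example is the PD controller used in~\cite{WuLee}; see also~\cite{Bullo}. Let the command satisfy $\dot R_d=R_d\hat\W_d$ with $\W_d$ of class $C^1$, and let $G$ be diagonal with distinct positive entries. Set $Q=R^\T R_d$, $e_R=-\psi(QG)$ and $e_\W=\W-Q\W_d$. For scalars $k_R,k_\W>0$, the control moment is
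\begin{equation}
R^\T\tau=-k_Re_R-k_\W e_\W+J_0Q\dot\W_d+(Q\W_d)^\wedge J_0Q\W_d. \label{eq:PD}
\end{equation}

\subsection{Separation Property for Admissible Controllers}

The \textit{combined system} consists of \eqref{eq:eom}, the observer \eqref{eq:ob1}--\eqref{eq:ob3}, and the controller \eqref{eq:ctrl} with $\w$ replaced by $\bar\w$. The main result is as follows.

\begin{prop}\label{prop:sep}
For every inertia matrix, all gains $k_E,k_v,\gamma>0$ and $L_0\ge1$, and every admissible controller, the combined system has the following properties.
\begin{itemize}
\item[(i)] From every initial time $t_0$ and every initial state there is a unique forward solution, and it exists for all $t\ge t_0$. With $S$ from Proposition~\ref{prop:obs}, there is $T_*\le t_0+S/L_0$ such that, for $t\ge T_*$, we have $\bar R=R$ and $\bar\w=\w$, and $x$ solves the full-state loop.
\item[(ii)] If the full-state loop achieves an asymptotic objective almost globally, then for each $t_0$ the combined system achieves it from almost all initial states $(x,\bar R,\bar p,L)$.
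\item[(iii)] Let $x_d$ be a solution of the full-state loop with bounded angular velocity. Assume that, in a ball of fixed radius about $x_d(t)$ and uniformly in $t$, the maps $\kappa_1,\kappa_2$ are Lipschitz and $\kappa_2$ is bounded. If $x_d$ is uniformly exponentially stable with rate $\alpha$, then $E=|x-x_d|+\sqrt\U$ satisfies
\begin{equation*}
E(t)\le C\exp(-\alpha(t-t_0))\,E(t_0)
\end{equation*}
whenever $E(t_0)$ is sufficiently small, uniformly in $t_0$ and $L(t_0)$.
\end{itemize}
\end{prop}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

The observer gains are chosen before the controller, and the controller acts from the initial time without saturation or a waiting period. In (ii), the exceptional sets $N_t$ may be arbitrary null sets. They need not be stable manifolds of equilibria, and no Lyapunov function for the controller is required.

The result assumes that $J_0$, $R$ and $\tau$ are known exactly, as in~\cite{WuLee}. The effects of noise and modeling errors are not analyzed here.

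\subsection{Separation Property for the Smooth Observer on $\SO$}

For the PD controller, a smooth observer suffices. In this subsection $\bar R\in\SO$, $Q_E=R\bar R^\T$ and $e_{R_E}=\psi(Q_EG_E)$, where $G_E$ is diagonal with distinct positive entries. The observer of~\cite{WuLee} is
\begin{equation}
\begin{aligned}
\dot{\bar p}&=\tau+\tfrac12k_EMe_{R_E},\\
\dot{\bar R}&=\big[Q_E^\T(\bar\w+k_vMe_{R_E})\big]^\wedge\bar R.
\end{aligned}\label{eq:WL}
\end{equation}
Local exponential stability of its combination with \eqref{eq:PD} is obtained in~\cite[Prop.~4]{WuLee} under the condition
\begin{equation}
\lam_M/\lam_m<\tr[G_E]/\|G_E\|_2. \label{eq:ratio}
\end{equation}

\begin{prop}\label{prop:smooth}
Let $\W_d$ be bounded. Consider \eqref{eq:eom}, \eqref{eq:WL}, and \eqref{eq:PD} with $\W$ replaced by $\bar\W$. For every inertia matrix and all scalars $k_E,k_v,k_R,k_\W>0$, the equilibrium $(Q,e_\W,Q_E,e)=(I,0,I,0)$ is locally uniformly exponentially stable, and for each initial time it attracts almost all initial states. The same holds for $(Q,e_\W)=(I,0)$ in the full-state loop.
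\end{prop}

\begin{proof}
Direct differentiation gives the error dynamics
\begin{align}
\dot Q_E&=[M(e-k_ve_{R_E})]^\wedge Q_E,\quad \dot e=-\tfrac12k_EMe_{R_E}, \nonumber\\
\dot Q&=-\hat e_\W Q, \nonumber\\
J_0\dot e_\W&=\hat\chi e_\W-k_Re_R-k_\W e_\W+Be, \label{eq:eW}
\end{align}
where $\chi=J_0e_\W+(2J_0-\tr[J_0]I)Q\W_d$, $B=k_\W J_0^{-1}R^\T$ and $R=R_dQ^\T$.

\textit{Equilibria.} If $e_R=0$, then $QG$ is symmetric with square $G^2$. It commutes with $G^2$, so it is diagonal. Hence $Q$ is one of the four diagonal rotations $D_0=I,D_1,D_2,D_3$. The same holds for $Q_E$ if $e_{R_E}=0$. In the coordinates $Q=\exp(-\hat s)D_i$ and $Q_E=\exp(\hat y)D_j$,
\begin{align*}
e_R&=Hs+O(|s|^2),& H&=\tfrac12(\tr[D_iG]I-D_iG),\\
e_{R_E}&=Ky+O(|y|^2),& K&=\tfrac12(\tr[D_jG_E]I-D_jG_E).
\end{align*}
The diagonal matrices $H,K$ are invertible because the weights are distinct. Each is positive definite for the index zero, and has a negative entry otherwise.

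\textit{Convergence.} The function $|e|^2+\frac12k_E\tr[G_E(I-Q_E)]$ has derivative $-k_Ek_ve_{R_E}\cdot Me_{R_E}$, so $e$ is bounded. The function $\V_1=\frac12e_\W\cdot J_0e_\W+\frac12k_R\tr[G(I-Q)]$ satisfies
\begin{equation}
\dot\V_1\le-\tfrac12k_\W|e_\W|^2+C|e|^2. \label{eq:V1}
\end{equation}
Thus solutions exist for all time, and $e_{R_E}\in L^2$. By Barbalat's lemma $e_{R_E}\to0$, so $Q_E$ tends to some $D_j$, and $y$ is square integrable for large times. There, $\dot y=Me+O(|y|)$ and $\dot e=O(|y|)$, so
\begin{equation*}
\frac{d}{dt}(y\cdot e)\ge\frac{|e|^2}{2\lam_M}-C|y|^2.
\end{equation*}
Since $y\cdot e$ is bounded, $e\in L^2$. By \eqref{eq:V1}, $e_\W$ is bounded and in $L^2$. Both have bounded derivatives, so $e,e_\W\to0$. Integrating \eqref{eq:eW} shows that $\int_t^{t+1}e_R\,dt'\to0$. As $\dot e_R\to0$, we have $e_R\to0$. Therefore every solution converges to one of the sixteen equilibria $(D_i,0,D_j,0)$.

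\textit{Local analysis.} At any of them, the linearization in $\xi=(s,e_\W,y,e)$ is
\begin{gather*}
\dot s=e_\W,\quad J_0\dot e_\W=\hat\chi e_\W-k_RHs-k_\W e_\W+Be,\\
\dot y=M(e-k_vKy),\quad \dot e=-\tfrac12k_EMKy,
\end{gather*}
where $\chi,B,M$ are now bounded functions of time. For $0<c\le1$, define the possibly indefinite quadratic forms
\begin{align*}
\V_c&=\tfrac12e_\W\cdot J_0e_\W+\tfrac12k_Rs\cdot Hs+cHs\cdot J_0e_\W,\\
\V_o&=|e|^2+\tfrac12k_Ey\cdot Ky-c\,y\cdot e.
\end{align*}
Along the linearization, with $C$ independent of $c$,
\begin{align*}
\dot\V_c&\le-k_\W|e_\W|^2-ck_R|Hs|^2\\
&\quad+C(c|e_\W|+|e|)(|e_\W|+|s|),\\
\dot\V_o&\le-(k_Ek_v|Ky|^2+c|e|^2)/\lam_M+cC|y|(|y|+|e|).
\end{align*}
Choose $c$ small, and then $\beta$ large. By Young's inequality, $\V=\V_c+\beta\V_o$ satisfies $\dot\V\le-2a|\xi|^2$ for some $a>0$. The second derivatives of the vector field with respect to $\xi$ are bounded near zero, uniformly in time. So there is a closed ball $\mathcal B$ about zero in which any two solutions $\xi,\tilde\xi$ of the nonlinear system satisfy
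\begin{equation}
\frac{d}{dt}\V(\xi-\tilde\xi)\le-a|\xi-\tilde\xi|^2. \label{eq:cone}
\end{equation}
For $i=j=0$ and small $c$, the form $\V$ is positive definite. Taking $\tilde\xi=0$ gives uniform exponential stability.

At each other equilibrium, there is a coordinate vector $\xi_-$ with $\V(\xi_-)<0$. For an integer $n$, let $\mathcal B_n$ be the closed set of states at time $n$ whose solutions remain in $\mathcal B$ afterwards. Suppose that two of these solutions had $\V(\xi-\tilde\xi)<0$ at time $n$. By \eqref{eq:cone}, $|\xi-\tilde\xi|$ would be bounded away from zero, and then $\V(\xi-\tilde\xi)\to-\infty$, which is impossible in $\mathcal B$. Hence every line parallel to $\xi_-$ meets $\mathcal B_n$ at most once, and $\mathcal B_n$ is null by Fubini's theorem. A solution converging to this equilibrium lies in $\mathcal B_n$ at some integer time $n$. As the flow maps are local diffeomorphisms, the initial states of such solutions form a null set.

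Deleting $Q_E$ and $e$ from this argument proves the statement for the full-state loop.
\end{proof}

Condition \eqref{eq:ratio} disappears because the cross term is $y\cdot e$ instead of the term $e_{R_E}\cdot e$ used in~\cite{WuLee}. Its derivative contains $e\cdot Me$, which is positive for every inertia. The classical device of an indefinite quadratic form replaces the stable manifold theorem, as the error dynamics are time-varying; see~\cite{Angeli} for related results on time-varying perturbations of unstable equilibria.

Proposition~\ref{prop:smooth} also shows that \eqref{eq:PD} meets all hypotheses of Proposition~\ref{prop:sep} when $\W_d$ and $\dot\W_d$ are bounded.

\subsection{Limitation of Lipschitz Observers}

We now show that the regularity of the observer in Proposition~\ref{prop:sep} cannot be raised to Lipschitz continuity. Consider any observer
\begin{equation}
\dot\nu=F_1(t,\nu,R,\tau),\qquad \bar\w=F_2(t,\nu,R), \label{eq:gen}
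\end{equation}
with $\nu$ in a finite-dimensional manifold. Let $F_1,F_2$ be continuous, and locally Lipschitz in $(\nu,R,\tau)$ uniformly on bounded time intervals. Assume that its solutions exist for all time when $\tau=0$, since otherwise forward completeness already fails for the zero controller.

\begin{prop}\label{prop:lip}
For each such observer there is a smooth, dynamic, time-varying admissible controller with the following properties. The full-state loop achieves $(R,\w)\to(I,0)$ almost globally. With $\bar\w$ in place of $\w$, there is a set of initial states at $t=0$, of positive measure, from which $p$ is constant and nonzero.
\end{prop}

\begin{proof}
Let $\tau_{\mathrm{PD}}(R,\w)$ be \eqref{eq:PD} with $R_d=I$. Let $\beta:\Re\to[0,1]$ be smooth, equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. Let $b_0$ be smooth, positive on $(0,1)$ and zero elsewhere. Set $c(t)=\sum_{n\ge0}c_nb_0(t-n)$, with constants $c_n$ chosen below. The controller has the states $A\in\Re^{3\times3}$ and $y\in\Re$:
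\begin{gather*}
\dot A=\dot cR+c\,\hat\w R,\qquad \dot y=|cR-A|^2,\\
\tau=\beta(y-t^2)\,\tau_{\mathrm{PD}}(R,\w).
\end{gather*}
It is admissible, because $|\tau|\le C(1+|\w|)$ and $A,y$ are successive integrals. In the full-state loop, $cR-A$ is constant, so $y$ grows at most linearly and $\tau=\tau_{\mathrm{PD}}$ for large $t$. A solution that fails to converge therefore has $(R,\w)$ in the exceptional set of $\tau_{\mathrm{PD}}$ at some integer time. That set is null by Proposition~\ref{prop:smooth}, and the flow maps are local diffeomorphisms. Thus convergence is almost global for any choice of $c_n$.

Next, consider \eqref{eq:eom} and \eqref{eq:gen} with $\tau=0$. Draw $(R,\w,\nu)$ at $t=0$ uniformly from a compact coordinate ball on which $\w\ne0$. The flow maps are locally bi-Lipschitz, and the graph $\{\w=F_2(t,\nu,R)\}$ is null for each $t$. So, almost surely, $\w\ne\bar\w$ at all times $n+\frac12$. The function
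\begin{equation*}
\Delta_n(t)=\int_n^tb_0(t'-n)(\w-\bar\w)^\wedge R\,dt'
\end{equation*}
is then nonconstant on $[n,n+1]$, which means that
\begin{equation*}
m_n=\min_{X\in\Re^{3\times3}}\int_n^{n+1}|\Delta_n-X|^2dt>0.
\end{equation*}
The random variables $m_n$ do not depend on the controller. Choose $c_n$ such that $c_n^2m_n\ge(n+2)^2$ with probability at least $1-2^{-n-2}$. All of these inequalities hold together with probability at least $\frac12$.

For such an initial state, take any $A(0)$ and any $y(0)\ge1$, and drive the controller with $(R,\bar\w)$ along the torque-free motion. On $[n,n+1]$, the matrix $cR-A$ differs from $c_n\Delta_n$ by a constant, so $y$ increases by at least $(n+2)^2$. Therefore $y(t)\ge t^2$ for all $t$, and the controller outputs $\tau=0$. By uniqueness, the torque-free motion is the closed-loop solution.
\end{proof}

This controller is built to expose the estimation error, and its gain $c(t)$ need not be bounded. Proposition~\ref{prop:lip} makes no claim about smaller classes of controllers, such as the static ones.

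\section{Examples}\label{sec:ex}

\subsection{An Elongated Body}

The simulations of~\cite{WuLee} use $J_0=\diag[5,1,2]$ and $G_E=\diag[1.1,1,0.9]$. These violate \eqref{eq:ratio}, since $5>3/1.1$. No other weights would help, because the right side of \eqref{eq:ratio} is always below three. Proposition~\ref{prop:smooth} covers this body for all positive scalar gains.

\subsection{Finite Escape with a Constant Gain}

This example shows that finite-time convergence of the observer is not enough. Set $\gamma=0$ and $L\equiv L_0$, so that the time bound in \eqref{eq:budget} remains valid but the impulse bound is lost. Consider
\begin{equation*}
\dot\eta=\tr[\hat\w R],\quad c=\tr[R]-\eta,\quad \tau=c^2(1-c^2|p|^4)|p|^8p.
\end{equation*}
In the full-state loop, $c$ is constant and $p$ is bounded, so this controller is admissible.

With the observer, $p$ is replaced by $\bar p$, and $\dot c=\tr[(Me)^\wedge R]$. Take a nonsymmetric $R(0)$, and an arbitrarily small $e(0)$ such that $\dot c(0)=-2a<0$. By Proposition~\ref{prop:err}, $e$ and $\dot e$ are bounded in terms of $\U(0)$. Let $r=c^2|\bar p|^4$, and start with $r\in(\frac12,2)$ and with $c(0)>0$ small.

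As long as $c>0$, $\dot c\in[-3a,-a]$ and $r\in[\frac12,2]$, we have $t\le c(0)/a$ and $|\w|\le Cc^{-1/2}$. Hence $R$ and $e$ change by $O(\sqrt{c(0)})$, and $\dot c$ stays close to $-2a$. Moreover,
\begin{equation*}
\dot r/r=4r^2(1-r)/c^2+O(1/c),
\end{equation*}
which is positive at $r=\frac12$ and negative at $r=2$. These conditions therefore persist until $c\to0$, and $|p|\to\infty$ no later than $c(0)/a$.

The escape time can be made less than one. By fading this moment out on $[1,2]$ and fading $\tau_{\mathrm{PD}}$ in on $[2,3]$, one obtains an almost globally convergent controller with the same escape. For any $\gamma>0$, Proposition~\ref{prop:sep} excludes the escape and restores almost global convergence.

\appendix[Proof of Proposition~\ref{prop:sep}]

Use the coordinates $w=(z,\ep)$, with $z=(x,L)$ and $\ep=(Y,e)$, and measure distances on $\SO$ in $\Re^{3\times3}$. The combined system reads
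\begin{equation*}
\dot z=f(t,z,e),\qquad \dot\ep=\mathcal G(z,\ep).
\end{equation*}
Here $f$ is locally Lipschitz in $(z,e)$ by (A1). The map $\mathcal G$ is given by Proposition~\ref{prop:err}. It is continuous, and Lipschitz in $z$ on compact sets.

\textit{Step 1: Completeness and settling.} By Peano's theorem, there is a maximal solution on some $[t_0,t_+)$. Suppose that $\U>0$ on this whole interval. By \eqref{eq:budget}, $t_+$ is finite and $p$ is bounded. By Proposition~\ref{prop:err}, $\ep$ is bounded, and hence so is $\bar\w$. Then $\eta$ is bounded by (A3), $\tau$ by (A1), and $L$ by \eqref{eq:ob3}. This contradicts maximality.

Thus $\U$ vanishes at a first time $T_*\le t_0+S/L_0$, and it remains zero. From then on, $x$ solves the full-state loop and $L$ solves a linear equation, so $t_+=\infty$ by (A2). This proves (i) except for uniqueness.

\textit{Step 2: Sensitivity before settling.} Fix a solution $w$ with $T_*>t_0$, and an integer $n$ with $|w|\le n$ on $[t_0,T_*+1]$. Let $t_0<t_1<T_*<T\le T_*+1$. Let $\tilde w$ be any solution with $|\tilde w|\le n$ on $[t_0,T]$, and write $\delta w=w-\tilde w$. The quantities $\rho,g,Z,b,\sigma$ from the proof of Proposition~\ref{prop:obs}, as well as $M$ and $L$, refer to $w$. In Steps 2--4, the constants $C$ may depend on $w$ and $n$, but not on $t_1$, $T$ or $\tilde w$.

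For matrices $A\ne0$ and $X$,
\begin{equation}
\int_0^1|A+sX|^{-\mu}ds\le8|A|^{-\mu}. \label{eq:seg}
\end{equation}
Indeed, $|A+sX|\ge\big||A|-s|X|\big|$. This settles the case $|X|\le|A|/2$, and otherwise it bounds the integral by $4|X|^{-\mu}$.

The derivative of $\phi_j$ at $Y\ne0$ is
\begin{equation}
\mathrm D\phi_j(Y)=\ell(|Y|)^j\big(\mathrm{Id}-j\theta(|Y|)P_Y\big), \label{eq:Dphi}
\end{equation}
where $P_Y$ is the orthogonal projection onto the span of $Y$. On bounded sets, its norm is at most $C|Y|^{-\mu}$. Integrating along the segment from $Y$ to $\tilde Y$ and using \eqref{eq:seg}, we obtain
\begin{equation*}
|\delta\dot w|\le C(1+|Y|^{-\mu})|\delta w|.
\end{equation*}
The coefficient is integrable on $[t_0,t_1]$ by \eqref{eq:avg}, since $\rho$ is bounded below there. Gronwall's inequality, applied in both time directions, gives
\begin{equation}
C_1^{-1}|\delta w(t_0)|\le|\delta w(t_1)|\le C_1|\delta w(t_0)|, \label{eq:early}
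\end{equation}
where $C_1$ depends also on $t_1$, but not on $\tilde w$.

In particular, two solutions with the same initial state agree up to $T_*$. Once $\ep=0$, the solution is determined by the locally Lipschitz equation $\dot z=f(t,z,0)$. This completes (i).

\textit{Step 3: Sensitivity across the settling time.} Define
\begin{equation*}
D=\max_{[t_1,T]}|\delta z|,\qquad \xi=(\Xi,d)=(g\,\delta Y,\delta e).
\end{equation*}
We claim that, if $t_1$ is sufficiently close to $T_*$, then for every $\tilde w$ as above
\begin{equation}
\max_{[t_1,T]}|\delta e|\le C(|\xi(t_1)|+D). \label{eq:claim}
\end{equation}

Let $t_2$ be the first time in $[t_1,T_*)$ at which $|\xi|\ge\rho$, and let $t_2=T_*$ if there is none. On $[t_1,t_2)$ we have $|\tilde e|\le2\rho$ and $g|\tilde Y|/\rho\le C$. So \eqref{eq:q} applies along the segment from $Y$ to $\tilde Y$. At each nonzero point of this segment, \eqref{eq:theta} and \eqref{eq:Dphi} give
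\begin{equation*}
\|g^{-j}\mathrm D\phi_j-\mathrm{Id}\|\le|q^j-1|+q^{j-1/2}g^{-1/2},
\end{equation*}
with $q$ evaluated at that point. Set $\zeta=g^{-1/4}|Z|^{-\mu}$. From \eqref{eq:q} and \eqref{eq:seg},
\begin{equation*}
\big|g^{-j}(\phi_j(Y)-\phi_j(\tilde Y))-\delta Y\big|\le C\zeta|\delta Y|.
\end{equation*}
Since $\delta\dot\ep=\mathcal G(z,\ep)-\mathcal G(z,\tilde\ep)+O(D)$, we have
\begin{align*}
\Xi'&=(Md)^\wedge-k_v(\phi_1(Y)-\phi_1(\tilde Y))+\theta(\rho)b\,\Xi\\
&\quad+L^{-1}\big((Md)^\wedge Y+(M\tilde e)^\wedge\delta Y\big)+O(D),\\
d'&=-k_Eg^{-1}M\psi(\phi_2(Y)-\phi_2(\tilde Y))+O(D).
\end{align*}
Each of $|Y|$, $|\tilde e|$ and $\theta(\rho)b$ is at most $Cg^{-1/4}\le C\zeta$. Hence
\begin{align*}
\Xi'&=(Md)^\wedge-k_v\Xi+O(\zeta|\xi|+D),\\
d'&=-k_EM\psi(\Xi)+O(\zeta|\xi|+D).
\end{align*}

Consider $\mathcal W=k_E|\Xi|^2+|d|^2-c\,\psi(\Xi)\cdot d$. Without the remainder terms, its derivative is
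\begin{equation*}
-2k_Ek_v|\Xi|^2-c\,d\cdot Md+c\,\psi(\Xi)\cdot\big(k_vd+k_EM\psi(\Xi)\big).
\end{equation*}
For small $c>0$, this is negative definite uniformly in $M$, and $\mathcal W$ is positive definite. With Young's inequality, there is $a>0$ such that
\begin{equation*}
\mathcal W'\le(-2a+C\zeta)\mathcal W+CD^2
\end{equation*}
away from the zeros of $Z$. Now $g$ is nondecreasing, and it tends to infinity as $t\to T_*$. By \eqref{eq:avg}, if $t_1$ is close enough to $T_*$, then
\begin{equation*}
\int_{\sigma_1}^{\sigma_2}C\zeta\,d\sigma\le a(1+\sigma_2-\sigma_1)
\end{equation*}
for all $\sigma_2\ge\sigma_1\ge\sigma(t_1)$. This choice of $t_1$ is independent of $\tilde w$. The comparison lemma yields
\begin{equation}
|\xi|\le C(|\xi(t_1)|+D) \label{eq:xi}
\end{equation}
on $[t_1,t_2)$, and also at $t_2$ if $t_2<T_*$.

If $t_2=T_*$, then $|\delta\ep|\le|\xi|<\rho\to0$. Both errors then vanish from $T_*$ on, and \eqref{eq:claim} follows.

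If $t_2<T_*$, then at time $t_2$ we have $\rho\le|\xi|$, $|\tilde e|\le2|\xi|$ and $|\tilde Y|\le C|\xi|/g$ with $C\ge1$. Since $r\ell(r)$ increases and $\ell$ decreases,
\begin{equation*}
|\phi_1(\tilde Y)|\le C|\xi|\,\ell(\rho/g)/g\le C|\xi|,
\end{equation*}
where the last step is \eqref{eq:q} with $|Z|=1$. By Proposition~\ref{prop:err}(i) and (iv), both $|e|$ and $|\tilde e|$ are at most $C|\xi(t_2)|$ for all $t\ge t_2$. Together with \eqref{eq:xi}, this proves \eqref{eq:claim}.

\textit{Step 4: Null sets.} Integrating $|\delta\dot z|\le C(|\delta z|+|\delta e|)$ backward from $T$ and using \eqref{eq:claim},
\begin{equation*}
D\le|\delta z(T)|+C(T-t_1)(D+|\xi(t_1)|).
\end{equation*}
Choose rational $t_1,T$ so close to $T_*$ that Step 3 applies and $C(T-t_1)\le\frac12$. Then
\begin{equation*}
|\delta z(t_1)|\le D\le2|\delta z(T)|+g(t_1)|\delta\ep(t_1)|.
\end{equation*}
By \eqref{eq:early}, there is an integer $k$ such that
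\begin{equation}
|\delta w(t_0)|\le k\big(|\delta z(T)|+|\delta\ep(t_1)|\big) \label{eq:inv}
\end{equation}
for every solution $\tilde w$ with $|\tilde w|\le n$ on $[t_0,T]$.

In this way, each solution with $T_*>t_0$ receives a label $(n,t_1,T,k)$ from a countable set. Let $\mathcal A$ be the set of initial states of those solutions that have a given label and fail the objective. Any two of them satisfy \eqref{eq:inv}. So the map
\begin{equation*}
w(t_0)\mapsto\big(z(T),\ep(t_1)\big)
\end{equation*}
is injective on $\mathcal A$, and its inverse is Lipschitz. These solutions follow the full-state loop from time $T$ on. Hence the image of $\mathcal A$ lies in $N_T\times[L_0,\infty)\times\Re^{12}$, which is a null subset of the state space. A Lipschitz map between manifolds of equal dimension takes null sets to null sets, so $\mathcal A$ is null. The remaining initial states, for which $\ep(t_0)=0$, also form a null set. Taking the union over all labels proves (ii).

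\textit{Step 5: Exponential stability.} Take $S$ for $\rho_0=1$, and let $E(t_0)\le1$. We have $\dot\w=M(\tau-\w\times J\w)$ and $\bar\w=\w-Me$. Under the hypotheses of (iii), it follows that
\begin{equation*}
|\dot x-\dot x_d|\le C(|x-x_d|+|e|)
\end{equation*}
while $|x-x_d|+|e|$ is small, with $C$ independent of $t$ and $L$. Also, $|e|\le\sqrt{\U}\le\sqrt{\U(t_0)}$. For small $E(t_0)$, Gronwall's inequality gives $E\le CE(t_0)$ on $[t_0,t_0+S/L_0]$. Afterwards $\U=0$, and $x$ is a solution of the full-state loop starting close to $x_d$, so $|x-x_d|$ decays with rate $\alpha$. Absorbing the factor $\exp(\alpha S/L_0)$ into $C$ proves (iii).

\end{document}
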